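# GLOBAL OPTIMALITY IN SEPARABLE PLUS QUADRATIC INTEGER PROGRAMMING: A PARAMETERIZED DICHOTOMY FOR PLANAR SIGN PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an arbitrary separable polynomial plus a quadratic form over $\{0,\dots,J\}^n$. The cross coefficients are integers with a planar sign pattern, and $N$ bounds both $J$ and their absolute values. If the pattern has $k$ odd faces, global optimality can be decided in time $F(n)N^{O(k^2+1)}$ times a polynomial in the input length. Here $F$ depends only on $n$ and is not explicit. Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we then determine all recursively enumerable classes of planar sign patterns for which the exponent of $N$ can be bounded. They are the classes that exclude, as signed minors, all large grids with odd digons along one side.

*Key words and phrases.* Global optimality conditions, polynomial integer programming, signed graphs, nodal domains, parameterized complexity.

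## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min\ f(x)=\sum_{v\in V}\varphi_v(x_v)+\sum_{u<v}a_{uv}x_ux_v\qquad \text{s.t.}\quad x\in U=\{0,1,\dots,J\}^V,$$

where $V=\{1,\dots,n\}$, the $\varphi_v$ are rational polynomials of any degree, and the $a_{uv}$ are integers. Equivalently, each $\varphi_v$ is a table of $J+1$ rational numbers. Put $N=\max\{2,J,\max|a_{uv}|\}$. The notation $O^*(\cdot)$ suppresses a factor depending only on $n$ and a fixed polynomial in the input length.

Quan, Wu and Li [17], extending conditions known for binary problems [3], gave a sufficient condition and a necessary condition for a point to solve $(P)$. Both are easy to check, and they coincide when all $a_{uv}$ vanish. In general there is a gap between them, while enumeration needs $(J+1)^n$ evaluations. For which interactions is there a test that is necessary and sufficient, and whose cost has an exponent independent of $n$?

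Two answers are classical. If reflections $x_v\mapsto J-x_v$ make all $a_{uv}$ nonpositive, a minimum cut solves the problem [13]. If the interaction graph has bounded treewidth, dynamic programming solves it. For arbitrary pairwise terms, treewidth is essentially the only structural source of tractability [4, 10]. Bipartite tree decompositions [14] give a framework for combining the two methods.

More is known for the independent set problem, which is a case of $J=1$. Choi et al. [6] solve it for bounded odd-cycle-packing treewidth and ask about planar graphs with few odd faces. Fiorini, Kober and McFarland [8] study that parameter in embedded graphs. These results do not transfer to large $J$, since encoding each variable by $J$ binary variables destroys planarity and multiplies the disjoint odd cycles. Integer quadratic programming over polytopes is polynomial in fixed dimension [2], and integer quadratic programming is W[1]-hard in the dimension [11]. Those results concern purely quadratic objectives.

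We answer the question for planar sign patterns. Theorem 3.3 gives an exact test of cost $O^*(N^{O(k^2+1)})$ for patterns with $k$ odd faces. Already for $k=2$, such patterns can have treewidth of order $\sqrt n$ and a comparable number of disjoint odd cycles. Theorem 4.1 shows that, unless $\mathrm{FPT}=\mathrm W[1]$, a single family of signed minors separates the recursively enumerable classes with a bounded exponent from the others.

The main step shows that the nearly optimal points take few values along suitable separators. It adapts the nodal domain method, which was used to bound eigenvalue multiplicities by Cheng [5], for graphs by van der Holst [12], and for signed graphs in [1]. Our sets are not linear spaces, so we first magnify them around an extremal point, in the spirit of Furstenberg [9]. We measure their size by Kolmogorov complexity, as in [16].

The results have three limits. The patterns are planar. The running time is polynomial in the magnitudes of $J$ and the $a_{uv}$, rather than in their bit lengths. The factor depending on $n$ comes from a compactness argument and is not explicit.

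Section 2 collects notation and two lemmas. Section 3 treats patterns with few odd faces, Section 4 proves the classification, and Section 5 gives examples.

## 2. Preliminary

A *signed graph* has each edge labelled even or odd. An instance of $(P)$ *conforms* to a signed graph $G$ on $V$ if $a_{uv}\le0$ on even edges, $a_{uv}\ge0$ on odd edges, and $a_{uv}=0$ on non-edges.

A sign vector $\tau$ *satisfies* an even edge $uv$ if $\tau_u=\tau_v$, and an odd edge if $\tau_u=-\tau_v$. A closed walk is *odd* if it traverses an odd number of odd edges. Equivalently, it traverses an odd number of unsatisfied edges, for any $\tau$. A graph without odd cycles is *balanced*. Instances conforming to a balanced graph are solved by a minimum cut, also with interval bounds on the variables [13].

Plane graphs are drawn on the sphere. A face of a connected plane graph is *odd* if its boundary walk is odd. Put a *mark* in each odd face of $G$. A face of a connected subgraph is odd exactly when it contains an odd number of marks. In particular, each side of an odd cycle contains a mark.

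Let $f^*$ be the optimal value and $S_\delta=\{x\in U: f(x)\le f^*+\delta\}$. Logarithms have base 2. For vectors, $|z|$ is the $\ell_1$-norm and $\vee$ is the coordinatewise maximum. We write $e_v$ for a unit vector and $1_X$ for an indicator vector.

**Lemma 2.1.** *For $x,y\in U$ put $w_{uv}=-a_{uv}(y_u-x_u)(y_v-x_v)$. Let $x^D,y^D$ be obtained by exchanging the coordinates of $x$ and $y$ in $D\subseteq V$. Then*
$$f(x^D)+f(y^D)-f(x)-f(y)=\sum_{u\in D,\ v\notin D}w_{uv}.$$
*In particular, this sum is at least $2f^*-f(x)-f(y)$.*

*Proof.* Only terms with exactly one end in $D$ contribute, and each contributes $a_{uv}(y_ux_v+x_uy_v-x_ux_v-y_uy_v)=w_{uv}$. □

A nonzero $w_{uv}$ is positive exactly when $\operatorname{sign}(y-x)$ satisfies $uv$. Call $x,y$ *coherent* on a connected subgraph $X$ if they differ at every vertex of $X$ and the edges of $X$ satisfied by $\operatorname{sign}(y-x)$ connect $X$.

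**Lemma 2.2.** *Let $X$ be a connected plane graph with $j$ odd faces, and let the points of $\Sigma\subseteq U$ be pairwise coherent on $X$. Cut each coordinate axis into at most $M$ intervals. The* pattern *of a point records the intervals containing its coordinates.*

*(a) If $j=0$, all differences of distinct points of $\Sigma$ have sign $\pm\tau$ on $X$, for one fixed $\tau$. Hence $\Sigma$ has at most $nM$ patterns on $X$.*

*(b) On the vertices of any one face of $X$, the set $\Sigma$ has at most $(nM+1)^{j+1}$ patterns.*

*Proof.* For a coherent pair the unsatisfied edges contain no cut, so their duals form a forest. Its vertices of odd degree are the odd faces. It therefore has at most $j$ leaves, and all its degrees are at most $j$.

If $j=0$, every edge is satisfied. Then $\Sigma$ is a chain on $X$ after reflections, and (a) follows.

For (b), list the vertices of the face in order of first appearance on its boundary walk. Let $\varepsilon_v=\pm1$ record the parity of the walk up to $v$. For any two points of $\Sigma$, the sequence $\varepsilon_v(y_v-x_v)$ changes sign at most $j$ times.

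Encode a pattern by the pairs $(v,c)$ such that $c$ is a cutting point and $\varepsilon_v(x_v-c)>0$. A shattered set of pairs uses distinct vertices. If it had $j+2$ elements, its two alternating subsets would give $j+1$ sign changes. So the VC-dimension is at most $j+1$, and Sauer's lemma [19] gives the bound. □

**Brambles.** Here a *bramble* is a maximal family of pairwise intersecting connected vertex sets of $G$. Its members are *central*. By maximality, connected supersets of central sets are central, and every connected set that is not central is disjoint from a central set.

**Boxes.** Let $\ell$ be an integer with $N<2^\ell$. For a *shape* $r\in\mathbb Z^V$, the *box* of $x$ is
$$[x]_r=\{y\in U:\lfloor y_v/2^{r_v}\rfloor=\lfloor x_v/2^{r_v}\rfloor\ \text{ for all }v\}.$$
A box is always given together with its shape. If $r_v\le0$, it fixes the coordinate $v$. A shape is *standard* if $-3\ell\le r_v\le\ell$ for all $v$.

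When $a_{uv}\neq0$, the *level* of the edge $uv$ is
$$\operatorname{lev}_{uv}(r)=\lceil\log|a_{uv}|\rceil+r_u+r_v.$$
Thus $|w_{uv}|\le2^{\operatorname{lev}_{uv}(r)}$ for two points of one box. Given a bramble with no singleton, let $\lambda(r)$ be the largest $t$ such that some central set is connected by edges of level at least $t$.

**Description length.** Let $\mathsf C(p\mid q)$ be the Kolmogorov complexity of $p$ given $q$, the instance and $\delta$. We use two standard facts [15]. Fewer than $2^{c+1}$ objects $p$ have $\mathsf C(p\mid q)<c$. Also,
$$\mathsf C(p,p'\mid q)=\mathsf C(p\mid q)+\mathsf C(p'\mid p,q)$$
up to an error logarithmic in the lengths of $p$ and $p'$. The set $S_\delta$ is computable from the given data. Complexity is used only in the analysis, never by the algorithm.

## 3. Global optimality conditions for patterns with few odd faces

In this section $G$ is a connected plane signed graph with at most $k$ odd faces, and $K=5k+5$. We assume $a_{uv}\ne0$ on every edge. Otherwise delete the edges with coefficient zero and treat the components separately.

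**Proposition 1.** *Fix $G$, a bramble with no singleton, and $\gamma\in(0,1]$. The following holds for all sufficiently large $\ell$ and all conforming instances with $N<2^\ell$. Put $s=\gamma\ell$, let $\delta\ge1$ be a power of 2, and let $B$ be a box of standard shape $r$ with $\lambda(r)\ge\log\delta+s$. Then $S_\delta\cap B$ is covered by at most $2^{Ks+1}$ boxes with standard shapes $r'\le r$ satisfying $\lambda(r')\le\lambda(r)-s$.*

Subdividing all coordinates would give an exponent proportional to $n$. The point is that $K$ depends only on $k$. We argue by contradiction, using a limit object.

Consider a sequence of instances with data $\ell,\delta,r,s$ and points $x\in S_\delta$, where $r$ and $s$ are $O(\ell)$ and $s/\log\ell\to\infty$. For $z\in\mathbb R_+^V$ put $B(z)=[x]_{r-\lfloor sz\rfloor}$. Along a subsequence the limits
$$h(z)=\lim\frac{\mathsf C(B(z)\mid B(0))}{s},\qquad b_e=\lim\frac{\operatorname{lev}_e(r)-\lambda(r)}{s}\in[-\infty,\infty]$$
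exist, because the first quotient is 1-Lipschitz in $z$ up to $o(1)$. We call $(h,b)$ a *profile*. Define $\Lambda(z)$ like $\lambda$, with $b_{uv}-z_u-z_v$ in place of the levels. Then $\Lambda(0)=0$.

A shape takes $O(\log\ell)=o(s)$ bits to describe. So for $z\le z'$ the chain rule gives
$$h(z')-h(z)=\lim\mathsf C(B(z')\mid B(z))/s.$$
Consequently, for every $\zeta\ge0$,
$$0\le h(z'\vee\zeta)-h(z\vee\zeta)\le h(z')-h(z)\le|z'-z|.\tag{1}$$

*Rescaling* at $z_0$ by $t\in(0,1]$ replaces $r$ by $r-\lfloor sz_0\rfloor$ and $s$ by $ts$. It gives the profile
$$z\mapsto\frac{h(z_0+tz)-h(z_0)}t,\qquad \frac{b_{uv}-z_{0,u}-z_{0,v}-\Lambda(z_0)}t .$$
Every sequence of rescalings has a convergent subsequence. Its limit is again a profile, by a diagonal choice of instances.

**Lemma 3.1.** *If Proposition 1 fails, there are a profile, numbers $\eta\in(0,1)$ and $\kappa>5k+4$, a vector $\alpha\ge0$ with $\eta|\alpha|\le1$, and a set $V_0\subseteq V$ with the following properties. Here $g(z)=h(z)-\eta|z|$.*

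*(a) Every $b_e$ is $+\infty$, $0$ or $-\infty$, and $\alpha_u+\alpha_v=1$ whenever $b_{uv}=0$. The vector $\alpha$ vanishes on $V_0$, and all edges meeting $V_0$ have $b_e=-\infty$. Moreover $(\lambda(r)-\log\delta)/s\to\infty$.*

*(b) $g(t\alpha)=\kappa t$ for all $t\ge0$.*

*(c) $g(z)\ge\kappa t$ whenever $t\ge0$, $z$ vanishes on $V_0$, and $\Lambda(z)\le-t$.*

*Proof.* For arbitrarily large $\ell$ there is a point $x\in S_\delta\cap B$ all of whose admissible boxes have complexity at least $Ks$ given $B$. Otherwise the admissible boxes of smaller complexity would be the required cover.

Raising an entry below $-3\ell$ to $-3\ell$ does not change a box as a set, and leaves the incident levels negative. So these points give a profile with finite $b$ in which
$$h(z)\ge K\quad\text{whenever}\quad\Lambda(z)\le-1.$$
The case of equality follows by continuity. Put $D=4/\gamma$ and $\Omega=[0,D]^V$. If $z_v=D$, every edge at $v$ has $b_{uv}-z_u-z_v\le-1-1/\gamma$.

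Write $g_\eta=h-\eta|\cdot|$ and define
$$\kappa(\eta)=\sup_{z,t}\ \frac1t\min\{g_\eta(z')-g_\eta(z):\ z\le z'\in\Omega,\ \Lambda(z')\le\Lambda(z)-t\}.$$
The supremum is over $z\in\Omega$ and $0<t\le\Lambda(z)+1$. Taking $z'_v=\min(z_v+t,D)$ shows that $\kappa(\eta)\le n$. Taking $z=0$ and $t=1$ shows that $\kappa(\eta)\ge K-\eta nD$.

The function $\kappa(\cdot)$ is nonincreasing and bounded near 0, while $\int_0 d\eta/\eta$ diverges. So it is differentiable at some $\eta<1/(nD)$ with $\eta|\kappa'(\eta)|<1$. Fix this $\eta$ and put $\kappa=\kappa(\eta)>K-1$.

Choose $(z_i,t_i)$ attaining the supremum within $i^{-2}$, and put $\eta_i=\eta-1/i$. Starting from $z_i$, apply the definition of $\kappa(\eta_i)$ repeatedly. This gives a chain $z_i=z^0\le\dots\le z^i$ in $\Omega$ with
$$\Lambda(z^j)\le\Lambda(z_i)-jt_i/i,\qquad g_{\eta_i}(z^j)-g_{\eta_i}(z_i)\le\kappa(\eta_i)\,jt_i/i.$$
By the choice of $(z_i,t_i)$,
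$$(\kappa-i^{-2})t_i\le g_\eta(z^i)-g_\eta(z_i)\le\kappa(\eta_i)t_i-|z^i-z_i|/i.$$
Hence $\limsup|z^i-z_i|/t_i\le|\kappa'(\eta)|<1/\eta$.

Rescale at $z_i$ by $t_i$ and pass to a limit. The domain becomes $\prod_v[0,D_v]$ with $D_v\in[0,\infty]$. In this domain,
$$\Lambda(z)\le-t\ \Longrightarrow\ g(z)\ge\kappa t\qquad(0\le t\le1).\tag{2}$$
Indeed, the remaining decrease $1-t$ can always be achieved at cost at most $\kappa(1-t)$. A violation of (2) would therefore contradict the choice of $(z_i,t_i)$.

By Helly's selection theorem, a subsequence of the chains converges to a nondecreasing path $z(t)$ with $|z(1)|<1/\eta$, $\Lambda(z(t))\le-t$ and $g(z(t))\le\kappa t$. By (2), the last two inequalities are equalities for $t<1$.

Choose $t_0\in(0,1)$ at which $\alpha=z'(t_0)$ exists and $|\alpha|\le1/\eta$. Such points have positive measure. We may also require that each function $b_{uv}-z_u(t)-z_v(t)+t$ that vanishes at $t_0$ has derivative zero there, since zeros with nonzero derivative are isolated.

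Let $V_0=\{v:z_v(t_0)=D_v\}$. Rescale at $z(t_0)$ by factors tending to 0 and take a limit. The choice of $t_0$ gives the assertions on $b$ and $\alpha$. The equality along the path gives (b), and (2) gives (c). Finally, the normalized gap between $\lambda$ and $\log\delta$ at $z(t_0)$ is at least $1-t_0$, so it becomes infinite. □

Fix this profile and a sequence realizing it. Write
$$S=S_\delta,\qquad L=2^s,\qquad \rho_v=2^{r_v},\qquad\Delta=2^{\lambda(r)}.$$
Call an edge *high*, *critical* or *low* according as $b_e=+\infty$, $0$ or $-\infty$. For points of $B(0)$, low edges have $|w_e|\le\Delta L^{-\omega(1)}$. Likewise $\delta\le\Delta L^{-\omega(1)}$.

A *cluster* is a component of the graph of high edges on $V\setminus V_0$, regarded as a graph with those edges only. No cluster is central, since $\Lambda(0)=0$. From now on all vectors $z$ vanish on $V_0$. Note that $\Lambda(t\alpha)=-t$.

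We shall use the following observation.

(∗) *Two points of $S\cap B(0)$ that differ by at least $\rho_vL^{-O(1)}$ at every vertex $v$ of a cluster are coherent on it.*

Otherwise apply Lemma 2.1 to a component of the satisfied high edges. Its cut contains high edges, all unsatisfied, which contribute at most $-\Delta L^{\omega(1)}$. The other edges contribute at most $\Delta L^{o(1)}$. The sum is less than $-2\delta$, which is impossible.

**Lemma 3.2.** *Let $t\ge0$.*

*(a) If $\mathsf C(y\mid B(t\alpha))\le(c+o(1))s$, then $|x_v-y_v|\ge\rho_vL^{-t\alpha_v-c/\eta-o(1)}$ for all $v\notin V_0$.*

*(b) A balanced cluster $X$ has $h(1_X)\le1$. If a cluster has $j$ odd faces and $W$ is the vertex set of one of its faces, then $h(1_W)\le j+1$.*

*(c) If $u\ne v$ lie in one balanced cluster and $0<\theta\le1$, then*
$$h\big(t\alpha+\theta e_u+\tfrac12\eta\theta e_v\big)=h(t\alpha+\theta e_u).$$

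*Proof.* Lemma 3.1(b) and (c) give
$$h(t\alpha+\theta e_v)-h(t\alpha)\ge\eta\theta\qquad(\theta\ge0).\tag{3}$$
Suppose $|x_v-y_v|\le\rho_vL^{-t\alpha_v-\theta}$ along a subsequence. Then $y$ and $B(t\alpha)$ determine $B(t\alpha+\theta e_v)$ with $o(s)$ further bits. So $\eta\theta\le c$, which proves (a).

Let $z\in[0,1]^V$ be supported on a cluster $X$. Choose greedily a maximal set $\Sigma\subseteq S\cap B(t\alpha)$ such that any two of its points

- lie in different boxes of the shape of $B(t\alpha+z)$, and
- differ at every $v\in X$ by at least $\rho_vL^{-t\alpha_v-(n+1)/\eta}$, rounded down to a power of 2.

The set $\Sigma$ is computable from $B(t\alpha)$ with $o(s)$ bits, and has at most $L^{n+o(1)}$ elements. By (a), $x$ meets the second requirement with respect to every element of $\Sigma$. Maximality therefore puts an element of $\Sigma$ in $B(t\alpha+z)$. By (∗), the elements of $\Sigma$ are pairwise coherent on $X$.

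So $B(t\alpha+z)$ can be described by its position among the patterns of $\Sigma$. With $t=0$, Lemma 2.2 gives (b).

For (c), take $z=\theta e_u+\frac12\eta\theta e_v$. After reflections, the patterns of $\Sigma$ on $\{u,v\}$ form a chain of pairs. Let $(p,q)$ be the pair of $x$. If it is first or last among the pairs with first entry $p$, then $p$ and one bit determine $q$. Otherwise it is the only pair with second entry $q$, so $q$ determines $p$.

If the second case occurred infinitely often, we would have $h(t\alpha+\theta e_u)-h(t\alpha)\le\eta\theta/2$, contrary to (3). So the first case holds eventually, and it gives (c). □

*Proof of Proposition 1.* We show that $\kappa\le5k+4$, contradicting Lemma 3.1.

**Step 1: unbalanced clusters.** Each unbalanced cluster $X$ is disjoint from some central set $Q_X$. Call the face of $X$ containing $Q_X$ its *main face*, and let $\widehat X$ be the complement of that face in the sphere. It contains $m_X\ge1$ marks, and $X$ has at most $m_X+1$ odd faces.

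Any two sets $\widehat X,\widehat{X'}$ are nested or disjoint. To see this, let $X'$ lie in the face $F$ of $X$, and let $X$ lie in the face $F'$ of $X'$. The complements of $F$ and $F'$ are disjoint. If both faces are main, the two sets are disjoint. If exactly one is main, they are nested. If neither were main, $Q_X$ and $Q_{X'}$ would be disjoint.

For each maximal $\widehat X$, call the vertices of $X$ on its main face *ports*. By Lemma 3.2(b) and (1),
$$h(1_{\rm ports})\le\sum(m_X+2)\le3k.\tag{4}$$

Let $H$ be the plane multigraph whose vertices are the clusters outside all sets $\widehat X$, each shrunk along a spanning tree. Its edges are the critical edges between distinct such clusters. These clusters are balanced. A critical edge from one of them to a vertex outside $H$ ends at a port. A connected subgraph of $H$ is *central* if the union of its clusters is central.

Suppose that deleting some set $Y$ of at most $2k+2$ clusters leaves no central component in $H$. Let $z$ be 1 on these clusters and on the ports, and 0 elsewhere. No connected subset of a set $\widehat X$ is central, so $\Lambda(z)\le-1$. Hence $\kappa\le h(z)\le5k+2$, and we are done. We may therefore assume that
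$$H-Y\ \text{has a central component whenever}\ |Y|\le2k+2.\tag{5}$$

**Step 2: the information to be revealed.** An *attachment* of a subgraph of $H$ is one of its vertices that is incident with an edge of $H$ outside the subgraph. Consider the connected central subgraphs that have at most $k+2$ attachments, all on one face. One exists by (5). Choose one, $H'$, with the fewest edges, and let $Y$ be its set of attachments.

Define $\zeta_v=1$ on the ports and on the clusters in $Y$. For every other $v\notin V_0$ with $\alpha_v=0$, put $\zeta_v=1/n$. Put $\zeta_v=0$ elsewhere. By (4) and Lemma 3.2(b), $h(\zeta)\le4k+3$.

Let $\phi(t)=h(t\alpha\vee\zeta)$. We shall prove that, for each $t\in[0,1)$,
$$\phi(t+\epsilon)\le\phi(t)+\epsilon\quad\text{for all sufficiently small }\epsilon>0.\tag{6}$$
Since $\phi$ is Lipschitz, this gives $\kappa\le h(\alpha)\le\phi(1)\le4k+4$, as required.

Fix $t$ and put $p=t\alpha\vee\zeta$. Call $v\notin V_0$ *settled* if $h(p\vee(t\alpha+\theta e_v))=h(p)$ for some $\theta>0$, and *open* otherwise. By Lemma 3.2(c) and (1), each cluster of $H$ is entirely settled or entirely open.

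Every vertex with $\zeta_v>t\alpha_v$ is settled, and the ends of critical edges have $\alpha_v\le1$. Hence the clusters in $Y$ are settled, and so are the ports incident with critical edges. Every open vertex has $\alpha_v>0$.

By (1) there is a $\theta>0$ such that $p'=p\vee(t\alpha+\theta1_{\rm settled})$ satisfies $h(p')=h(p)$. Let $x'$ be the lexicographically first point of $S\cap B(p')$. It has complexity $o(s)$ given $B(p)$. Therefore
$$|x'_v-x_v|\le\rho_vL^{-t\alpha_v-\theta+o(1)}\ \ (v\text{ settled}),\qquad |x'_v-x_v|=\rho_vL^{-t\alpha_v+o(1)}\ \ (v\text{ open}).\tag{7}$$
The lower bound in the second formula holds because a smaller difference along a subsequence would make $v$ settled.

**Step 3: a settled cluster next to an open one lies on an odd cycle.** Let $\Gamma$ be a component of the subgraph of $H'$ induced by the open clusters. It contains no attachment, so every critical edge of $G$ leaving $\Gamma$ has a settled end. Put $\Delta_t=\Delta L^{-t}$.

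Consider the pair $x,x'$. By (7), the critical edges inside $\Gamma$ have $|w_e|=\Delta_tL^{o(1)}$, while all edges leaving $\Gamma$ have $|w_e|\le\Delta_tL^{-\theta+o(1)}$. By (∗), all high edges in $\Gamma$ are satisfied. Lemma 2.1, applied to a component of the satisfied high and critical edges, shows that these edges connect $\Gamma$. Fix a spanning tree of satisfied edges of $H'$ in $\Gamma$.

Let $x''$ equal $x'$ on $\Gamma$ and $x$ elsewhere. Lemma 2.1 also gives
$$f(x'')-f^*\le\Delta_tL^{-\theta+o(1)}.\tag{8}$$

Let $X$ be a settled cluster of $H'$ adjacent to $\Gamma$. We call such clusters *border clusters*. Let $\tau$ satisfy all high edges of $X$, and fix a vertex of $X$. Let $y$ be the first point of $S\cap B((t+\theta)\alpha)$ maximizing that coordinate, or the first point minimizing it. Lemma 3.2(a), with $c=0$, gives
$$|x_u-y_u|=\rho_uL^{-(t+\theta)\alpha_u+o(1)}\qquad(u\in X).$$
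By (∗), the sign of $x-y$ on $X$ is $\tau$ for one choice of $y$ and $-\tau$ for the other.

Apply Lemma 2.1 to $y,x''$ with $D=X$. For $v\in\Gamma$ we have $\alpha_v>0$, so $x''_v-y_v=(1+o(1))(x'_v-x_v)$. A critical edge $uv$ from $X$ to $\Gamma$ therefore has
$$|w_{uv}|=\Delta_tL^{-\theta\alpha_u+o(1)},\qquad\text{where }\alpha_u=1-\alpha_v<1.$$
All other edges leaving $X$ have $|w_e|\le\Delta_tL^{-\theta+o(1)}$. In view of (8), some critical edge from $X$ to $\Gamma$ must have $w_{uv}>0$.

This holds for both choices of $y$. So, under the signs $\tau$ on $X$ and $\operatorname{sign}(x'-x)$ on $\Gamma$, one critical edge from $X$ to $\Gamma$ is satisfied and another is not. Together with the spanning trees, these two edges determine an odd cycle of $G$.

**Step 4: a central set is settled.** Draw a new vertex $o$ in the face of $H'$ incident with $Y$, and join it to $Y$. Delete the border clusters from $H'+o$, and let $I$ be the component of $o$. All clusters in $I$ are settled, and so are their neighbours in $H'$. Let $Y'$ be the set of border clusters adjacent to $I$. Then $Y\subseteq I\cup Y'$.

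We claim that $|Y'|\le k$. For each $X\in Y'$ choose one odd cycle from Step 3, and shrink the spanning trees of the open components. Each cycle becomes a digon through $X$, disjoint from $I$. Two such digons share at most one vertex, which is a shrunken open component.

For each digon take the open disc that it bounds and that does not contain $I$. Every member of $Y'$ is adjacent to $I$, so no digon enters the disc of another. The discs are therefore disjoint. Each contains a mark, and the claim follows.

By (5), $H-(Y\cup Y')$ has a central component $P$. It meets $H'$ and avoids the attachments, so it lies in $H'$. Since it avoids $Y'$, it is contained in $I$ or disjoint from $I$.

Suppose it is disjoint from $I$. Let $H''$ be the component of $H'-I$ containing $P$. Its attachments belong to $Y'$ and lie on the face containing $I$. It has an edge, since no cluster is central. Delete an edge $e$ of that face.

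Apply (5) to $Y'$ together with the ends of $e$. The resulting central component meets $H''$, so it lies in a component of $H''-e$. That component is central, has at most $k+2$ attachments, all on one face, and has fewer edges than $H'$. This contradicts the choice of $H'$.

Hence $P\subseteq I$, and both ends of every critical edge meeting $P$ are settled.

**Step 5: proof of (6).** Let $\tilde z$ equal $(t+\epsilon)\alpha$ on the settled vertices and $t\alpha$ elsewhere. For small $\epsilon$ we have $\tilde z\le p'$, and so $h(\tilde z\vee\zeta)=\phi(t)$.

Consider the high edges together with the critical edges not meeting $P$. Each of their components is a cluster of $P$ or is disjoint from $P$, so none is central. Thus $\Lambda(\tilde z)\le-t-\epsilon$. Lemma 3.1 gives $g(\tilde z)\ge g((t+\epsilon)\alpha)$, and hence
$$h((t+\epsilon)\alpha)-h(\tilde z)\le\eta\epsilon|\alpha|\le\epsilon.$$
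Now (1) yields (6). □

We turn to the algorithm. Let $\ell$ be the least integer with $2^\ell>\max(N,4n^2)$. For a power of two $\delta\ge1$, put
$$T(r)=\{e:\ 2^{\operatorname{lev}_e(r)}\le\delta/(4n^2)\}.$$
A *$\delta$-cover* assigns to every bramble a list of boxes of standard shapes that covers $S_\delta$. For each shape $r$ in the list, no component of $G-T(r)$ with more than one vertex may be central in that bramble. The *size* of the cover is the length of its longest list.

Any factor $\ell^{F(n)}$ is at most $N$ times a function of $n$. We use this without further comment.

**Proposition 2.** *Given a $\delta$-cover of size $M$ and a product of intervals $Q\subseteq U$, one can return a point $y\in Q$ or report failure in time $O^*((MN)^{O(k+1)})$. If $Q$ meets $S_\delta$, a point is returned and $f(y)\le\min_Qf+\delta/4$. If moreover $\delta=1$, then $f(y)=\min_Qf$.*

*Proof.* We may assume that $G$ is unbalanced. Try every choice of one shape from each list, and let $\mathcal T$ be the resulting family of edge sets $T(r)$.

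We partition $V$ into connected unbalanced *regions*, starting with $V$ itself. Suppose that $G[R]-T-T'$ has two unbalanced components for a region $R$ and some $T,T'\in\mathcal T$. Then split $R$ into two connected unions of components, each containing one of these two. Continue until no split is possible. The edges between any two final regions lie in a single set $T\cup T'$.

Each final region $R$ becomes balanced after deleting some $T\cup T'$. Otherwise every $G[R]-T-T'$ has exactly one unbalanced component. The unbalanced components of the graphs $G[R]-T$ then intersect pairwise, so they all belong to one bramble. This contradicts the defining property of the set $T$ chosen for that bramble.

Next consider the planar adjacency graph of the regions. Choose an odd cycle in each region. These disjoint cycles divide the sphere into zones, which form a tree with the cycles as its edges. Each leaf contains a mark, so the zones of degree at least three have total degree at most $3k$. The cycles of adjacent regions bound a common zone. Hence deleting at most $9k$ edges turns the adjacency graph into a union of paths.

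Label each pair of adjacent regions by two boxes, of the chosen shapes, from the lists associated with its $T,T'$. Label each region likewise by two boxes for the sets that make it balanced. Require the variables of a region to lie in $Q$ and in the boxes of its own and its incident labels.

For each edge $uv$ between regions, and each deleted edge inside a region, take a box of its label with $uv\in T(r)$. Let $c$ be the lower corner of that box, and replace $a_{uv}x_ux_v$ by
$$a_{uv}(c_ux_v+x_uc_v-c_uc_v).$$
The total error is at most $\delta/8$. If $\delta=1$ there is no error, since each replaced edge has negative level and hence a fixed end.

For fixed labels the regions are independent balanced problems. Enumerate the labels of the at most $9k$ exceptional adjacencies, and optimize the others by dynamic programming along the paths. Return the best point found over all choices of shapes.

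If $Q$ meets $S_\delta$, a minimizer over $Q$ lies in $S_\delta$. It is therefore feasible for some shapes and labels, which gives the asserted accuracy. □

**Proposition 3.** *A $1$-cover of size $O^*(N^{3K+2})$ can be constructed in time $O^*(N^{O(k^2+1)})$.*

*Proof.* For $\delta=2^{4\ell}$ the single box $U$ is a $\delta$-cover. We show how to pass from a $\delta$-cover, with $\delta\ge2$, to a $\delta/2$-cover.

Apply Proposition 2 to $U$ and obtain $y_0$. *Accept* a product of intervals $Q$ if Proposition 2 returns a point $y$ with $f(y)\le f(y_0)+\delta$. Every $Q$ meeting $S_{\delta/2}$ is accepted. Every accepted $Q$ yields a point of $S_{2\delta}\cap Q$.

For a bramble containing a singleton $\{v\}$, use the $J+1$ boxes with $r_v=-3\ell$ and all other entries equal to $\ell$.

For any other bramble, put $\gamma=1/(nK)$ and $s=\gamma\ell$, and refine $U$ recursively. Let $B$ have shape $r$ with $\lambda(r)\ge\log(2\delta)+s$. Call a sub-box *admissible* if its standard shape $r'\le r$ has $\lambda(r')\le\lambda(r)-s$.

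Start with an empty list. When the list has $m$ boxes, the uncovered part of $B$ is a union of at most $(2m+1)^n$ products of intervals. If one of these is accepted, take the returned point and add all admissible boxes containing it. There is at least one such box, and there are at most $(4\ell+1)^n$. When none is accepted, the list covers $S_{\delta/2}\cap B$.

No admissible box contains two of the returned points. For large $\ell$, Proposition 1 applied with $2\delta$ bounds their number by $2^{Ks+1}$. Since $nKs=\ell$, only $O^*(N^{O(1)})$ products of intervals are tested for $B$.

The recursion has depth at most $3/\gamma$, because initially $\lambda\le3\ell$. Once $\lambda(r)<\log(2\delta)+s$, lower every $r_v$ by $\lceil s+\log(16n^2)\rceil$, stopping at $-3\ell$, and keep all the resulting sub-boxes. They satisfy $2^{\lambda}\le\delta/(8n^2)$, as a $\delta/2$-cover requires.

Up to a function of $n$, the final list has length at most
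$$\big(2^{Ks+1}(4\ell+1)^n\big)^{3/\gamma}\,2^{\ell}=O^*(N^{3K+2}).$$
This bound does not depend on the previous cover, and there are $4\ell$ rounds.

The procedure is correct for every $\ell$. For $\ell$ below the threshold of Proposition 1, the number of all boxes is bounded by a function of $n$, since there are finitely many graphs and brambles on $n$ vertices. So the threshold need not be known. □

**Theorem 3.3** (Necessary and sufficient condition). *Let an instance of $(P)$ conform to a connected plane signed graph with at most $k$ odd faces. A global minimizer can be found, and global optimality of any $\bar x\in U$ can be decided, in time $O^*(N^{O(k^2+1)})$. The constant in the exponent is absolute.*

*Proof.* Construct a $1$-cover by Proposition 3 and apply Proposition 2 with $Q=U$. It returns a global minimizer $y$. Thus $\bar x$ is a global minimizer if and only if $f(\bar x)=f(y)$. □

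## 4. Classification of planar sign patterns

*Switching* at a vertex exchanges the labels even and odd on its edges. A *signed minor* is obtained by deletions, switchings and contractions of even edges. An *odd digon* is a pair of parallel edges, one even and one odd.

A *$t$-fringe* consists of a $2t\times2t$ grid with arbitrary labels, together with $t$ disjoint odd digons whose ends are the vertices of the top row. It is a relative of the parity vortex of [6].

Give the vertices of a graph nonnegative weights of total 1. A *centre* of $G-Z$ is a set $B$ that is empty, a single vertex or a block of $G-Z$, such that every component of $G-Z-B$ has weight at most $1/2$. One is found by moving towards the heavier side in the block tree. Each component of $G-Z-B$ has at most one neighbour in $B$.

We use the grid theorem for tangles of Robertson, Seymour and Thomas [18], in the following form. *For every $\nu$ there is a $g$ with this property. If $G-Z$ has a component $\beta(Z)$ of weight greater than $1/2$ whenever $|Z|\le g$, then $G$ has a $\nu\times\nu$ grid minor such that, for $|Z|<\nu$, every row avoiding $Z$ lies in $\beta(Z)$.*

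**Proposition 4.** *For every $t$ there is a $g$ such that every weighted plane signed graph with no $t$-fringe minor has a set $Z$, with $|Z|\le g$, for which some centre of $G-Z$ has at most $g$ odd faces.*

*Proof.* Suppose not. All quantities below are bounded in terms of $t$, and $g$ is taken much larger than all of them.

Replace $G$ by a centre, moving the weight of each remaining component to its neighbour in the centre, or to any vertex if it has none. A solution for the centre is a solution for $G$. So we may assume that $G$ is 2-connected.

For $|Z|\le g$, the component $\beta(Z)$ exists, and a centre of $G-Z$ is 2-connected with more than $g$ odd faces. One of these faces contains no vertex of $Z$. Since $G$ is 2-connected and the centre is a block, it is a face of $G$. We identify faces with their boundary cycles.

*A rank function.* Let $\partial A$ be the set of vertices of $A$ with a neighbour outside $A$. Call $A$ *small* if $|\partial A|\le g/2$ and $A\cap\beta(\partial A)=\emptyset$. The function $|\partial A|$ is submodular. For the boundary sizes used here, unions and intersections of small sets are small, since they avoid $\beta(\partial A\cup\partial A')$. Hence
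$$\operatorname{rk}(X)=\min\{|\partial A|:\ A\supseteq X\text{ small}\}$$
is monotone and submodular in this range. We put $\min\emptyset=\infty$.

Let $\operatorname{rk}(X)=r$. We claim that there is a set $Z(X)$ of at most $r(r+2)$ vertices such that
$$\operatorname{rk}(X\cup C)\ge r+2\tag{9}$$
for every cycle $C$ in a centre $B$ of $G-Z$, whenever $Z\supseteq Z(X)$ and $|Z|<g$.

Take a maximal small set $A_0\supseteq X$ with $|\partial A_0|=r$. For $z\in\partial A_0$, consider the small sets $A\supseteq A_0$ with $|\partial A|\le r+1$ and $z\notin\partial A$. The intersection of two of them properly contains $A_0$, so its boundary has size at least $r+1$. By submodularity the family is closed under unions. Let $A_z$ be its largest member, if it has one. Let $Z(X)$ be the union of $\partial A_0$ and all the $\partial A_z$.

If (9) fails, some small $A\supseteq X\cup C$ has $|\partial A|\le r+1$. By submodularity we may assume $A\supseteq A_0$. Either $\partial A\supseteq\partial A_0$, or we may enlarge $A$ to some $A_z$. In both cases $\partial A\subseteq Z\cup\{v\}$ for some vertex $v$.

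The connected set $B-v$ meets $A$ and avoids $\partial A$, so it lies in $A$. Then $\beta(Z\cup\{v\})$ avoids $B$, contrary to the definition of a centre. This proves (9).

*Many disjoint odd faces.* Call a face *thin* if its rank is less than $4t$, and *thick* otherwise. Put $p=4t^2$ and $m=6(t+p)$. Choose odd faces $C_1,\dots,C_m$ of $G$ in turn, with $C_i$ in a centre of $G-Z_i$. Here $Z_i$ consists of

- the set $Z(X_i)$, where $X_i$ is the union of the earlier thin faces;
- one vertex of each earlier face;
- all vertices lying on three earlier faces, of which there are at most $2m$ by Euler's formula.

The faces are distinct, and no vertex lies on four of them. Their intersection graph is therefore planar, so $t+p$ of them are pairwise disjoint. From these keep either $t$ thick faces or $p$ thin faces. In the thin case their union has rank at least $2p$, by (9) and submodularity.

*Linking to a grid.* Take a large grid minor as above. Each face of $G$ lies within one face of the grid. So there is a subgrid of side $6p$ such that all the kept faces lie strictly outside it. Its central square $W$, of side $2p$, is surrounded by $2p$ disjoint rings. Contract the branch sets of $W$, let $T$ be its top row, and obtain $G'$ by deleting $W-T$.

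Let $X$ be a union of kept faces and let $r\le2p$. Then $\operatorname{rk}(X)\ge r$ if and only if $G'$ has $r$ disjoint $X$–$T$ paths. Indeed, a set of fewer than $r$ vertices misses a ring, a row crossing that ring, and one of the vertical paths from $T$ through all the rings. That ring separates $X$ from $W$ and lies in the heavy component. So such a set separates $X$ from $T$ exactly when it separates $X$ from the ring, that is, from the heavy component. Menger's theorem gives the equivalence.

In the thin case, take $2p$ disjoint paths from the union of the kept faces to $T$, meeting that union only at their first vertices. Each face starts fewer than $4t$ paths. So at least $p/(4t)=t$ faces start two or more.

In the thick case, each kept face has $4t$ disjoint paths to $T$. Another kept face meets at most two of them. Otherwise the first face, $W$ and a new vertex inside the other face would form a $K_{3,3}$ minor with three of the paths. Hence at least $2t$ of the paths avoid all other kept faces.

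The sets of face vertices that can be linked to $T$ by disjoint paths, meeting the faces only at their first vertices, are the independent sets of a gammoid. Each face has rank at least $2t$ in this matroid. By augmentation there is an independent set with two vertices from each face.

In both cases we have $t$ disjoint odd cycles, each joined to $T$ by two paths. The paths are disjoint and meet the cycles only at their first vertices. Contract the paths, and contract each cycle to a digon. Merging unused columns of $W$ and deleting surplus rows and edges gives a $t$-fringe, a contradiction. □

**Proposition 5.** *Let $\mathcal G$ be a recursively enumerable class of signed graphs containing $t$-fringe minors for arbitrarily large $t$. There is a parameterized reduction from Multicoloured Clique, with $p$ colours and $M$ vertices, to deciding that a given point is not a global minimizer of an instance conforming to a member of $\mathcal G$. It has $n\le F(p)$ and $N\le F(p)M^6$ for a computable function $F$.*

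*Proof.* Add a dummy vertex of each colour, adjacent exactly to the other dummies. Number all vertices $1,\dots,M$ and give vertex $i$ the label $i+2Mi^2$. The sum of two labels determines the pair.

Use $P=p+\binom p2$ integer variables $s_i,s_{ij}$ and put
$$\Psi(s)=2\sum_{i<j}(s_{ij}-s_i-s_j)^2+\sum_i\psi_i(s_i)+\sum_{i<j}\psi_{ij}(s_{ij}).$$
The function $\psi_i$ is 0 on the labels of colour $i$ and 2 elsewhere, except that $\psi_1$ is 1 on its dummy label. The function $\psi_{ij}$ is 0 on the label sums of edges between colours $i$ and $j$, and 2 elsewhere.

The dummy clique has value 1. A smaller value occurs exactly when the original graph has a multicoloured clique. Renumber the variables as $s_1,\dots,s_P$. The cross terms of $\Psi$ are then $\sum_{i<j}c_{ij}s_is_j$, where the $c_{ij}$ depend only on $p$.

*Trees with adjustable signs.* By enumeration find $G\in\mathcal G$ with a $t$-fringe minor, where $t=(2P^2)^2$. The digons span intervals of the top row. Some $2P^2$ of these intervals are pairwise disjoint or have a common point. Divide them, in the order of their left ends, into $P$ groups of size $2P$.

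In the disjoint case, join consecutive digons of a group along the top row. In the other case, join the left ends of a group along the top row. Keeping one edge of each digon gives $P$ disjoint trees. Root each tree at its leftmost vertex. By the choice of the digon edges, the parities of the paths from the root to the $2P$ right ends can be prescribed independently.

*Cancelling the cross terms.* Let $R$ be the grid without its top row. Let $U_i\subseteq R$ consist of the vertices directly below the right ends of tree $i$. There is a rational positive definite matrix $Q$, with off-diagonal entries conforming to $R$, such that every block $Q^{-1}[U_i,U_j]$ with $i\ne j$ is invertible.

To see this, note that fewer than $2P$ vertices miss a row, a column through $U_i$ and a column through $U_j$. So $R$ has $2P$ disjoint $U_i$–$U_j$ paths. For a diagonally dominant matrix whose off-diagonal support is exactly these paths, the block has one nonzero entry in each row and column. Its determinant is thus a nonzero rational function of the entries. A generic conforming $Q$ works for all pairs.

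Choose rational vectors $u_j$, supported on $U_j$, such that
$$u_i^TQ^{-1}u_j=-c_{ij}\qquad(i<j).$$
Do this inductively, keeping the restrictions of $Q^{-1}u_1,\dots,Q^{-1}u_j$ to each later $U_l$ linearly independent. At step $j$ the equations define an affine space of dimension $2P-j+1$. Independence excludes finitely many subspaces of the smaller dimension $j-1$, so a choice exists.

Let $q$ be a common denominator of the vectors $Q^{-1}u_i$. For $z\in\mathbb Z^R$ put
$$\Phi(s,z)=\Psi(s)+\tfrac12\,d^TQd,\qquad d=z/q-Q^{-1}\sum_is_iu_i.$$
Then $\min_z\Phi(s,z)=\Psi(s)$, and all terms $s_is_j$ with $i\ne j$ cancel. The remaining cross terms are those of $Q$ and the terms $s_iz_v$ with $v\in U_i$. Choose the digon edges so that, after the trees are contracted, the vertical edges have the signs of these last terms. Thus $\Phi$ conforms to a signed minor of $G$.

*Returning to $G$.* Clear denominators and restrict all variables to $[-J_0,J_0]$. Here $J_0\le F(p)M^3$ is large enough to contain all label assignments and their optimal $z$.

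Each variable of the minor corresponds to a tree in $G$. Put its separable term on one vertex of that tree, and put each cross term on the corresponding edge of $G$, undoing the switchings. On the tree edges add $\mu(x_u-x_v)^2$ if the edge is even and $\mu(x_u+x_v)^2$ if it is odd.

Some integer $\mu\le F(p)M^6$ exceeds the range of all the other terms, so these penalties vanish at every minimizer. The instance conforms to $G$. Translate the box to $\{0,\dots,2J_0\}^n$ and interpolate the separable terms. The point representing the dummy clique is a global minimizer exactly when the original graph has no multicoloured clique. □

Below, $\mathrm{FPT}\ne\mathrm W[1]$ is understood in its uniform sense: no single algorithm solves Multicoloured Clique in time $F(p)M^{O(1)}$, for any function $F$. See [7] for background.

**Theorem 4.1** (Dichotomy). *Let $\mathcal G$ be a recursively enumerable class of planar signed graphs, and consider the instances of $(P)$ that conform to a member of $\mathcal G$. If $\mathrm{FPT}\ne\mathrm W[1]$, the following are equivalent.*

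*(i) For some $t$, no member of $\mathcal G$ has a $t$-fringe minor.*

*(ii) For some $c$, a global minimizer can be found in time $O^*(N^c)$.*

*(iii) For some $c$, global optimality of a given point can be decided in time $O^*(N^c)$.*

*The implications (i) ⇒ (ii) ⇒ (iii) need neither the complexity assumption nor enumerability.*

*Proof.* Clearly (ii) implies (iii). By Proposition 5, (iii) implies (i).

Assume (i), and take $g$ from Proposition 4. We solve recursively the following task. Given $W\subseteq R\subseteq V$ with $|W|\le2g+2$, and a sum of terms of $f$ supported in $R$, tabulate its minimum for every assignment to $W$.

If $|R|\le2g+3$, enumerate. Otherwise enlarge $W$ to $2g+3$ vertices and weight these uniformly. By exhaustive search find $Z$ and a centre $B$ as in Proposition 4 for $G[R]$.

For each component $C$ of $G[R]-Z-B$, let $N_C$ be its set of neighbours in $R$. Recurse on $C\cup N_C$, with the terms that meet $C$ and with boundary $(W\cap C)\cup N_C$. This boundary has at most $(g+1)+(g+1)$ vertices. The number of non-boundary vertices decreases, so the number of calls is bounded in terms of $n$.

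Now fix an assignment to $W\cup Z$. Each recursive table then depends on at most one variable of $B$, so it is a separable term. What remains is an instance on a subgraph of $B$ with unchanged cross coefficients. Each of its components has at most $g$ odd faces, so Theorem 3.3 applies. There are at most $(J+1)^{3g+3}$ assignments, and the total time is $O^*(N^{O(g^2+1)})$. □

## 5. Examples

**Example 1.** Let $G_m$ be the Cartesian product of a cycle of length $2m+1$ and a path with $m\ge2$ vertices. Let all edges be odd, so that all $a_{uv}\ge0$. The treewidth is at least $m$, and there are $m$ disjoint odd cycles. Dynamic programming over a tree decomposition therefore has an exponent of order $m$, and so does fixing variables until the rest is balanced.

Only two faces of $G_m$ are odd. By Theorem 3.3, global optimality can be decided in time $O^*(N^c)$ with one constant $c$ for all $m$.

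**Example 2.** In a rectangular grid, choose a path in the dual graph and make exactly the edges that it crosses odd. Only the two end faces of the path are odd. The same constant $c$ applies, however long the path is.

**Example 3.** In the grid with $2t+2$ rows and $2t$ columns, make exactly the edges of the top row odd. The top cells in the column pairs $(1,2),(3,4),\dots$ are $t$ disjoint odd cycles. Each is joined by two edges to the square grid below, so there is a $t$-fringe minor.

Here positive cross coefficients occur only along one side of the grid. Nevertheless, by Theorem 4.1, this class has no exact optimality test with a bounded exponent unless $\mathrm{FPT}=\mathrm W[1]$.
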